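# Online Job Scheduling with Layered Buffering: Near-Optimal Flowtime on a Fixed Number of Slightly Faster Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cluster of $M$ machines with random service capacity of unit mean and peak rate $\Delta$, a scheduler can accelerate a job by running redundant copies. Xu, de Veciana, Lau and Zhou showed that their SRPT+R algorithm is $(1+\epsilon)$-speed $O(\Delta/\epsilon)$-competitive for total flowtime. We give an online algorithm that, for fixed $M$ and $\Delta$, is $(1+\epsilon)$-speed $O\big(\sqrt{\epsilon^{-1}\log(2/\epsilon)}\big)$-competitive. It knows $\epsilon$, learns job sizes on arrival, and uses multitasking. Unlike SRPT+R, it may reallocate machines between arrivals and departures. We also prove an $\Omega(\epsilon^{-1/2})$ lower bound for randomized algorithms on any $M\ge2$ identical machines, so the exponent $1/2$ is optimal. In the original model, which has no multitasking and reallocates only at arrivals and departures, we improve the guarantee of SRPT+R to $O(\Delta+1/\epsilon)$ for every $M$. In that model every online algorithm has ratio $\Omega(1/\epsilon)$, already on two identical machines.

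**Index Terms.** Online scheduling, flowtime, speed augmentation, redundancy, potential functions, lower bounds.

## 1 Introduction

Response times in a computing cluster depend on the sizes of the jobs and on the fluctuating capacity of the machines. A common remedy is to favor short jobs, as in Shortest Remaining Processing Time (SRPT), and to give spare machines to redundant copies. Even with constant capacities, no online scheduler on two or more machines is constant-competitive for total flowtime [2]. The scheduler is therefore given machines that are $1+\epsilon$ times faster than those of the offline optimum.

Xu et al. [1] analyze SRPT with redundancy (SRPT+R) in this way and obtain the ratio $(1+2\Delta)(1+1/\epsilon)$. The best published ratio we know of has order $1/\epsilon$ even on identical machines, where $\Delta=1$.

The factor $1/\epsilon$ has a concrete source. SRPT may finish many small jobs and then be left with one large job, which cannot use all the machines. A nearly saturating stream of later jobs can keep that job waiting for $1/\epsilon$ times its size. The loss can be avoided by holding a few small jobs in a buffer and starting the large job early. The difficulty is to do this at all size scales without accumulating too many buffered jobs.

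### Our Results

Throughout, $M\ge2$, $0<\epsilon\le1$, and sizes are revealed on arrival.

- *A square-root guarantee.* For fixed $M$ and $\Delta$, our algorithm BUF has ratio $O\big(\sqrt{\epsilon^{-1}\log(2/\epsilon)}\big)$ (Theorem 2). It knows $\epsilon$, uses multitasking, and may reallocate machines at any time. The offline optimum may also use redundancy and checkpoint freely. The case $\Delta=1$ is classical preemptive scheduling on identical machines.
- *An additive guarantee for SRPT+R.* In the unchanged model of [1], SRPT+R has ratio $O(\Delta+1/\epsilon)$, uniformly in $M$ (Theorem 1).
- *Lower bounds.* On identical machines every randomized algorithm has ratio $\Omega(\epsilon^{-1/2})$. On two identical machines, non-multitasking algorithms that reallocate only at arrivals and departures have ratio $\Omega(1/\epsilon)$ (Theorem 3). Some relaxation of the model of [1] is thus necessary for Theorem 2.

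Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bounds, and Section 7 lists open questions.

## 2 Related Work

Leonardi and Raz [2] determined the logarithmic competitive ratio of flowtime scheduling on identical machines without extra speed. Our first lower bound nests a randomized version of their conflict between long and short jobs. In the resource augmentation framework [3], Chekuri et al. [4] obtained constant ratios at speed $1+\epsilon$. Fox and Moseley [5] proved the ratio $4/\epsilon$ for SRPT, and Appendix C adapts their volume argument. The redundancy model and SRPT+R are due to [1].

Serving large jobs early to avoid idleness is an established idea. Longest Remaining Processing Time (LRPT) is classical for preemptive makespan [6]. In stochastic multiserver queues, occasional priority for a large job can improve on the mean response time of SRPT [7], and a server dedicated to large jobs can improve the tail [8]. These results do not give worst-case flowtime ratios.

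The integral potential of Lemma 2 comes from Bansal, Chan and Pruhs [9], and Vaze and Nair [10] applied it to multiserver SRPT. Inequality (6) is a standard square-function estimate.

## 3 System Model

### 3.1 Job processing

There are $N$ jobs, and job $j$ arrives at time $a_j\ge0$ with size $p_j$. As in [1], machine $i$ delivers service $S_i(0,t]\in[0,\Delta t]$ with mean $t$. These processes are independent and identically distributed, with stationary increments. Put
$$g(r,t)=\mathbb E\max_{i\le r}S_i(0,t].$$

Suppose that a job holds a share $\alpha\le1$ of each of $r$ machines during a checkpoint interval of length $t$. It then occupies capacity $\alpha r$ and progresses at rate $\alpha g(r,t)/t$. The total occupied capacity is at most $M$. Without multitasking, $\alpha=1$. The algorithms of [1] also obey the following rule, which we impose only where stated.

**Assumption 1.** Checkpoints and changes of allocation occur only when a job arrives or departs.

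**Lemma 1.** We have $1\le g(r,t)/t\le\sum_{k=0}^{r-1}(1-1/\Delta)^k$. The rates $h_j$ of any unit-speed schedule satisfy $h_j\le\Delta$ and
$$\sum_jh_j\le M,\qquad \sum_j(h_j-1)^+\le(\Delta-1)\Big(M-\sum_jh_j\Big).\tag{1}$$

*Proof.* The lower bound on $g$ is immediate. The distribution function $F$ of $S_i(0,t]$ has average $1-1/\Delta$ on $[0,\Delta t]$. Jensen's inequality applied to $g(r,t)=\Delta t-\int_0^{\Delta t}F^r$ gives the upper bound, and hence $h_j\le\Delta$.

A job occupying capacity $y=\alpha r$ therefore has rate $h\le\alpha+(y-\alpha)(1-1/\Delta)$. Thus $h\le y$ and $h-\alpha\le(\Delta-1)(y-h)$. Summing over jobs gives (1). ∎

### 3.2 Measuring performance

The flowtime of a job is its completion time minus its arrival time. Fix any unit-speed offline schedule, called the *reference*. It may multitask and need not obey Assumption 1. Let $n^*(t)$ be its number of unfinished jobs and let $\mathrm{OPT}=\int n^*\,dt$. By Lemma 1, $\sum_jp_j\le\Delta\,\mathrm{OPT}$.

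An algorithm is *$(1+\epsilon)$-speed $R$-competitive* if, with all its rates multiplied by $1+\epsilon$, its total flowtime is at most $R\cdot\mathrm{OPT}$ for every input and reference.

States are right-continuous, and simultaneous arrivals are handled one at a time. SRPT breaks ties so that the order of two unfinished jobs never changes.

Both upper bounds use the following potential. Take $m$ online jobs and some of the unfinished reference jobs. Let $C(v)$ and $C^*(v)$ count those whose current size exceeds $v$. For a nondecreasing $\psi$ that vanishes on nonpositive arguments, set
$$\Phi_\psi=\int_0^\infty\ \sum_{1\le k\le C(v)-C^*(v)}\psi(k)\,dv .$$

**Lemma 2.** List the online jobs by nonincreasing size, with ties in any order. Suppose the job in position $k$ is served at rate $\rho_k$ and the chosen reference jobs are served at total rate $h$. Then
$$\dot\Phi_\psi\le h\,\psi(m)-\sum_k\rho_k\,\psi(k-n^*).$$

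*Proof.* Over a short interval, apply the reference service first. Each unit of it adds at most $\psi(m)$. Then shrink the online jobs, from the last position to the first. On the interval of sizes swept by job $k$ we have $C\ge k$ beforehand and $C^*\le n^*$. So each unit removes at least $\psi(k-n^*)$. ∎

## 4 Scheduling in a Non-Multitasking Cluster

### 4.1 SRPT+R and its improved guarantee

Let $n$ be the number of unfinished jobs. At each arrival or departure, SRPT+R [1] selects the $M$ jobs with least remaining work if $n\ge M$. Otherwise it spreads all the machines over the $n$ jobs, giving each at least one.

**Theorem 1.** For every $M$ and $\Delta$, SRPT+R is $(1+\epsilon)$-speed $(24/\epsilon+1080\Delta)$-competitive.

The constants are not optimized. The gain over [1] is that $\Delta$ and $1/\epsilon$ are added rather than multiplied.

### 4.2 Proof of Theorem 1

Write $y=n/M$ and $y^*=n^*/M$. We first show that a reference with few jobs wastes capacity.

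For $r\ge2$, at least $r/3$ terms of the sum in Lemma 1 have $k\ge r/2$, and each of them is at most $2\Delta/(2\Delta+r)$. A job with $r$ copies therefore wastes at least a fraction $r/(6\Delta+3r)$ of its capacity. If $0<y^*<1/4$, jobs with at most $1/(2y^*)$ copies occupy at most half of the cluster. Hence $\sum_jh_j\le(1-\zeta)M$, where
$$\zeta=\frac1{6(1+4\Delta y^*)}\ \text{ if }y^*<\tfrac14,\qquad \zeta=0\ \text{ otherwise.}$$
This bound is trivial when $y^*=0$.

Let $\chi(y)=0$ for $y\le0$ and $\chi'(y)=2\min(y,1/\epsilon)$ for $y>0$. Then $\chi$ is convex and $\chi(y)\ge y\chi'(y)/2$. Use $\Phi=\Phi_\psi$ on all unfinished jobs, with $\psi(k)=\chi(k/M)$. It has no jumps, and it starts and ends at zero.

Put $R=y+\dot\Phi/M$. If $y<1$, Lemma 2 gives $R\le y+\chi(y)\le2y$. If $y\ge1$, it gives
$$\begin{aligned}R&\le y+(1-\zeta)\chi(y)-(1+\epsilon)\chi(y-1-y^*)\\&\le y+\min(y,1/\epsilon)\big[4(1+y^*)-(\epsilon+\zeta)y\big].\end{aligned}$$

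**Case I: $y^*\ge1/4$.** Then $R\le(5+4y^*)/\epsilon\le24y^*/\epsilon$.

**Case II: $y^*<1/4$ and $\zeta y\le6$.** Then $R\le6y\le216(1+4\Delta y^*)$.

**Case III: $y^*<1/4$ and $\zeta y>6$.** The bracket is at most $-(1+\epsilon y)$, so $R\le0$.

In every case
$$n+\dot\Phi\le(24/\epsilon+864\Delta)\,n^*+216\min(n,M).$$
Integrate and use $\int\min(n,M)\,dt\le\sum_jp_j\le\Delta\,\mathrm{OPT}$. ∎

## 5 Scheduling with Multitasking and Free Reallocation

In this section, constants hidden by $O(\cdot)$ depend only on $M$ and $\Delta$.

### 5.1 The BUF algorithm and its guarantee

Set
$$K=M+\big\lceil(\epsilon\log_2(2/\epsilon))^{-1/2}\big\rceil,\qquad \eta=\frac{\epsilon}{2K},$$
$$G=2M\lceil2\log_2K\rceil,\qquad B=3M+2G(K+1)+K(M+2).$$

BUF runs one copy of each job. It consists of nested *systems* $1,\dots,K+1$, and all jobs enter system 1. System $i$ has $M$ machines of speed $\sigma_i(t)$, where $\sigma_1=1+\epsilon$. System $K+1$ runs SRPT. For $i\le K$, system $i$ consists of *store* $i$, *queue* $i$ and system $i+1$. Store $i$ and system $i+1$ together form *core* $i$.

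The remaining work of a stored job is split into a *size* and a *debt*, with the debt initially zero. Service reduces the size. When the size reaches zero, the job departs if it has no debt, and otherwise moves to queue $i$. In core $i$, the size of a job of system $i+1$ means its entire remaining work.

We use the following terms at each level $i$.

- The *head* consists of the $2M$ largest stored jobs, or all of them if there are fewer. The other stored jobs form the *tail*.
- The threshold $\xi$ is the $2M$-th largest stored size, or zero if there is none. A core job is *active* if its size exceeds $2\xi$.
- The store is *heavy* if it has more than $3M$ jobs, and *light* otherwise.
- Some tail jobs are set aside in *batches*. The other tail jobs and all jobs of system $i+1$ are *counted*. Their number is $m$.

LRPT assigns machines in order of decreasing size, at most one per job, with tied jobs sharing equally.

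**Algorithm 1: level $i\le K$ of BUF.**

*When a job enters system $i$:*

- **A1.** Add it to the store.
- **A2.** If the store was already heavy and the new job is active, form a batch from the $K+1$ largest counted jobs of the store, or from all of them if there are fewer. If there are now $G+1$ batches, including empty ones, dissolve the oldest.
- **A3.** If the store has $B+1$ jobs, send its smallest counted debt-free job to system $i+1$.

*At all times:*

- **S1.** Set $\sigma_{i+1}=\sigma_i-\eta$ if queue $i$ is nonempty and system $i$ has more than $M$ jobs. Otherwise set $\sigma_{i+1}=\sigma_i$. The core uses machines of speed $\sigma_{i+1}$.
- **S2.** If the store is light, dissolve all batches and run LRPT on $M$ machines. If it has $n$ jobs with $0<n<M$, also convert size into debt at total rate $(M-n)\sigma_{i+1}$, divided equally among the largest jobs. This conversion uses no capacity.
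- **S3.** If the store is heavy, run LRPT on the active jobs with
$$c=\min\big\{\text{number of active jobs},\ (M-\lfloor m/K\rfloor)^+\big\}$$
machines. Offer the other machines first to system $i+1$, then to the smallest counted stored jobs, and then to batched jobs.
- **S4.** Give queue $i$ the part of the capacity $M\sigma_i$ that the core does not use. Serve the queue in SRPT order, at rate at most $\sigma_i$ per job.

All speeds lie in $[1+\epsilon/2,\,2]$.

**Theorem 2.** Fix $M$ and $\Delta$. With multitasking and without Assumption 1, BUF is $(1+\epsilon)$-speed $O\big(\sqrt{\epsilon^{-1}\log(2/\epsilon)}\big)$-competitive for total flowtime.

**Remark 1.** BUF changes its rates only $O(KN)$ times. Between arrivals, a change requires that a size or a remaining work reaches zero, that two LRPT groups merge, or that a job becomes inactive. The last two events occur $O(M)$ times per level between consecutive arrivals.

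**Remark 2.** Multitasking can be removed if a lower bound $p_0>0$ on job sizes is known. In each slot of length $p_0$, execute the work that BUF did in the preceding slot, using McNaughton's rule [11]. This adds at most $2Np_0\le2\Delta\,\mathrm{OPT}$ to the cost.

### 5.2 Proof of Theorem 2

The stores will cost at most $B\cdot\mathrm{OPT}$, so the main task is to bound the queues. We show that each debt is either paid from a budget of $O(\mathrm{OPT}/K)$ or forces the reference to fall behind as well. We then charge the waiting caused by the second kind of debt to the reference.

#### 5.2.1 Invariants and the cost of the stores

The next lemma is proved in Appendix A.

**Lemma 3.** The following hold at every level $i\le K$.

(a) If system $i$ has at most $M$ jobs, it serves each at rate $\sigma_i$. Otherwise it uses all of $M\sigma_i$. The same holds for core $i$ with $\sigma_{i+1}$.

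(b) Fewer than $M$ stored jobs have debt. The job sent down in A3 is no larger than the job that entered in A1.

(c) For each job of system $i+1$, store $i$ has at least $K(M+2)$ counted jobs that are at least as large. In particular, if system $i+1$ is nonempty, the store is heavy and $c=0$.

(d) An inactive job never becomes active. If an active job is no larger than another core job, this remains true while it is active.

(e) A batch dissolved in A2 on the entry of a job of size $p$ has total size at most $p/K$.

By (b), the arrival of job $j$ brings at most one job into system $i$, and that job has size at most $p_j$. Serving it at rate $h_j$ until it finishes defines an *induced reference* for system $i$. The induced reference satisfies (1) and has at most $n^*$ unfinished jobs.

Let $W_i$ be the total size of core $i$. By (a) and S2, whenever $W_i$ is positive it decreases at rate exactly
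$$M\sigma_{i+1}\in[(1+\epsilon/2)M,\ 2M].$$

**Lemma 4.** If core $i$ is nonempty, then $n^*\ge i$.

*Proof.* Let $T_k$ be the remaining work of the original reference outside its $k$ largest jobs. We show that $W_{k+1}\le T_k$ for $0\le k<K$. Service preserves this, since $T_k$ decreases at rate at most $M$.

An arrival of size $p$ changes $T_0$ to $T_0+p$. For $k\ge1$ it changes $T_k$ to $\min(T_k+p,T_{k-1})$. It adds at most $p$ to $W_{k+1}$. For $k\ge1$, the new $W_{k+1}$ is also at most the old $W_k$, because a job sent down is no larger than some job previously in store $k$. So the invariant is preserved.

Finally, $W_i>0$ gives $T_{i-1}>0$, which means $n^*\ge i$. ∎

Let $U_i$ be the total time for which core $i$ is nonempty, and let $V_i$ be the total size entering system $i$. Then
$$\sum_{i\le K}U_i\le\mathrm{OPT},\qquad V_i\le2MU_i,\qquad V_{K+1}\le V_K\le\frac{2M}{K}\mathrm{OPT}.\tag{2}$$
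In particular, jobs spend total time at most $B\cdot\mathrm{OPT}$ in stores.

#### 5.2.2 A potential function for the debts

Let $I(t)$ be the largest index of a nonempty system. When core $i$ is nonempty, put
$$\varphi_i(t)=M\epsilon+2M\min\Big(1,\frac{n^*+M}{K}\Big)\,\mathbf 1\Big[i>I-2-\frac{n^*}K\Big],$$
and otherwise put $\varphi_i(t)=0$. The *budget* $\mu_i$ is the measure with density $\varphi_i$ and with an atom $p/K$ at each entry of a job of size $p$ into system $i$.

At most $n^*$ cores are nonempty, and the indicator holds for at most $3+n^*/K$ of them. Also $\epsilon=O(1/K)$. Hence $\sum_i\varphi_i=O(n^*/K)$, and (2) gives
$$\sum_{i\le K}\mu_i(\mathbb R)=O(\mathrm{OPT}/K).\tag{3}$$

Fix a level $i$. Write $W=W_i$ and $\mu=\mu_i$, and let $h_j$ now denote the rates of the induced reference. For a job $J$ that enters queue $i$, define:

- $e$ and $d$, the times at which it enters and leaves the queue;
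- $\ell$, its debt at time $e$;
- $u\le e$, the time at which its debt last stops growing;
- $X$, the set of core jobs just before $u$, and $a$, their earliest entry time;
- $s=\sup\{t<a:\text{the core has fewer than }M\text{ jobs at }t\}$.

Then $|X|<M$, the job $J$ is a largest member of $X$ just before $u$, and the core is nonempty on $[s,e)$.

Just before $u$ we have $\xi=0$, so all members of $X$ are active. Lemma 3(d) therefore gives the following property.

> (∗) At every time before $u$, the members of $X$ that have entered are active and strictly larger than all other core jobs.

Indeed, a job at least as large as a member of $X$ would survive until just before $u$, and so would belong to $X$.

**Lemma 5.** Let $x_j^*$ denote remaining work in the induced reference, and let $\omega=\int_s^u(M-\sum_jh_j)\,dt$. Then
$$\sum_{j\in X}x_j^*(u)-W(u^-)\ \ge\ \ell-\mu([s,u))-(\Delta-1)\omega .$$

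*Proof.* Let $X(t)$ be the part of $X$ that has entered by time $t$, and let $b=|X(t)|<M$. Define
$$\psi_b(k)=\min\Big\{1,\frac{(k-K(M-b))^+}K\Big\},$$
$$\Lambda=\sum_{j\in X(t)}(\text{size}_j+\text{debt}_j-x_j^*)+\Phi_{\psi_b}.$$
Here $\Phi_{\psi_b}$ compares the counted jobs with the reference jobs outside $X$. We have $\Lambda(s^-)=0$ and
$$\Lambda(u^-)\ge W(u^-)+\ell-\sum_{j\in X}x_j^*(u).$$
It suffices to bound the growth of $\Lambda$.

*Jumps.* An entry leaves the first sum unchanged, and A3 does not change the counted set. An entry of size $p$ outside $X$ adds at most one counted job, of size at most $p$. The new reference job compensates for it. Forming a batch cannot increase $\Phi$.

An entry in $X$ increases $b$, so it lowers the threshold $K(M-b)$ by $K$. If the store was light, then afterwards $m\le M+1\le K$ and $\Phi=0$. If it was heavy, A2 applies by (∗). By Lemma 3(c), the new batch consists of the largest counted jobs of the whole core. Thus $C(v)$ becomes at most $(C(v)-K)^+$, which offsets the lower threshold.

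Dissolving a batch in A2 adds at most $p/K$, by Lemma 3(e) and $\psi_b\le1$. When the store turns light, $\Phi$ becomes zero. The atoms of $\mu$ therefore cover all upward jumps.

*Drift.* Put $q=\psi_b(m)$. By Lemma 2 and (1), reference service raises $\Lambda$ at rate at most
$$(1-q)\sum_{j\in X(t)}h_j+qM\ \le\ b+q(M-b)+(\Delta-1)\Big(M-\sum_jh_j\Big).\tag{4}$$

For BUF, property (∗) and rules S2 and S3 give three cases.

- If $q=0$, every job of $X(t)$ has a machine.
- If $0<q<1$, then $c=b$, and the other $M-b$ machines serve counted jobs.
- If $q=1$, then $c\le b$, and every machine serves $X(t)$ or counted jobs.

Suppose that each unit of service to counted jobs lowered $\Phi$ by $q$. Then BUF would lower $\Lambda$ at rate at least $b+q(M-b)$. We claim that the shortfall from this rate is at most $\varphi_i$.

If system $i+1$ is empty, the served counted jobs occupy positions greater than $m-M$ in Lemma 2. Otherwise $q=1$, and by Lemma 3(c) they occupy positions at least $K(M+1)$. In both cases each unit of service falls short by at most $\min(1,(n^*+M)/K)$. The total rate is at most $2M$, so the claim holds when $i>I-2-n^*/K$.

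Now let $i\le I-2-n^*/K$. Stores $i,\dots,I-2$ receive no service, and queues $i+1,\dots,I-2$ receive at most $M\eta$ each. So all but $M\epsilon$ of the core's service goes to system $I-1$. Apply Lemma 3(c) at levels $i,\dots,I-2$, and break ties by listing shallower jobs first. Each job of system $I-1$ then has position at least
$$(I-1-i)K(M+2)\ge K(M+2)+n^*.$$
Its service has no shortfall, which proves the claim.

Together with (4), this gives $\dot\Lambda\le\varphi_i+(\Delta-1)(M-\sum_jh_j)$. Integrating proves the lemma. ∎

**Lemma 6.** Each time $t$ lies in $[s,e)$ for at most $2M$ jobs $J$.

*Proof.* If $t\in[u,e)$, then $J$ is a stored job with debt, and there are fewer than $M$ of those.

Consider the jobs with $t\in[s,u)$. Let $t'\ge t$ be the first time at which the core has fewer than $M$ jobs. For each of these jobs $a\le t'<u$. Fix a largest core job $J_0$ at time $t'$. By (∗), $J_0$ belongs to each of the sets $X$.

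Let $u'$ be the latest of the times $u$. Then $J_0$ is active until $u'$. Each $J$ is at least as large as $J_0$ just before its own $u$, and remains so until $u'$ by Lemma 3(d). All these jobs are therefore in the core just before $u'$, when it has fewer than $M$ jobs. ∎

#### 5.2.3 The cost of one queue

A queued job has *scale* $\theta$ if $\theta$ is an integer power of two and $\theta/2<\ell\le\theta$. Let $\iota(t,t')$ be the amount of time in $[t,t']$ at which the core is empty. Appendix B proves the following.

**Lemma 7.** The queue never holds more than $5M$ jobs of one scale. Each queued job satisfies $d-e\le5\ell/\eta$ and $\iota(e,d)\le5\ell$.

**Lemma 8.** The total time that jobs spend in queue $i$ is
$$O\Big(\log(2/\epsilon)\,\mathrm{OPT}+\Big(K+\frac1{K\epsilon}\Big)U_i+\frac{\mu(\mathbb R)}\epsilon\Big).$$

*Proof.* Put $\gamma=1/(8\Delta)$. For each scale $\theta$, put $\tau=20\theta/\epsilon$ and $\Theta=80M\theta/\eta$.

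**Step 1: jobs that see a large core.** If $W(u^-)>\Theta/2$, then $J$ entered the system with size at least $\Theta/(2M)\ge d-e$. Such jobs cost at most $V_i$ in total.

Suppose instead that $W(u^-)\le\Theta/2$, but $W$ exceeds $\Theta$ somewhere in $[u,d]$. Charge $J$ to the first upcrossing of $(\Theta/2,\Theta]$ completed in $[u,d]$. Just before that moment, $J$ is stored with debt or is queued. So each upcrossing is charged by at most $6M$ jobs of scale $\theta$, each costing at most $5\theta/\eta$.

Every upcrossing is followed by its own downcrossing, during which $W$ spends time at least $\Theta/(4M)=20\theta/\eta$ in this band. The bands of different scales are disjoint. These jobs therefore cost $O(U_i)$ in total.

From now on, consider only jobs with
$$W(u^-)\le\Theta/2\qquad\text{and}\qquad W\le\Theta\ \text{ on }[u,d].\tag{5}$$
Call such a job *paid* if $\mu([s,e))\ge\theta/4$, and *unpaid* otherwise.

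**Step 2: times that can be charged directly.** Let $\mathcal G_\theta$ be the set of times $t$ at which at least one of the following holds:

- $W(t-2\tau)\in(\gamma\theta,\Theta]$;
- the reference has an unfinished job whose age lies in $[\gamma\theta/(8M),\,2\tau]$.

A given positive value of $W$, or a given age, qualifies for $O(\log(2/\epsilon))$ scales. Since shifts preserve measure and $U_i\le\mathrm{OPT}$,
$$\sum_\theta|\mathcal G_\theta|=O(\log(2/\epsilon))\,\mathrm{OPT}.$$

We claim that $t\in\mathcal G_\theta$ in each of two cases, where $J$ has scale $\theta$:

(A) $t\in[e+2\tau,d]$;

(B) $J$ is unpaid, $t\in[e,e+\tau]$, and $\iota(e,t)\le\gamma\theta/(2M)$.

Put $z=t-2\tau$. In case (A), (5) gives $W(z)\le\Theta$. In case (B), $M\epsilon(e-s)\le\mu([s,e))<\theta/4$, so $z<s$. Also $W(z)\le W(u^-)+4M\tau\le\Theta$. In both cases we may thus assume $W(z)\le\gamma\theta$, since otherwise $t\in\mathcal G_\theta$.

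For $t'\ge z$, let $\lambda(t')$ be the remaining work of the induced reference on jobs that entered in $(z,t']$, minus $W(t')$. This function is continuous, and $\lambda(z)\ge-\gamma\theta$. While the core is nonempty,
$$\dot\lambda\ge\epsilon M/2+\Big(M-\sum_jh_j\Big)\ge0.$$
While the core is empty, $\lambda\ge0$ and $\dot\lambda\ge-M$. In particular, $\lambda\ge-\gamma\theta$ throughout.

In case (A), Lemma 7 gives
$$\lambda(t)\ge-\gamma\theta+\frac{\epsilon M}2(2\tau-5\theta)-5M\theta\ge\theta.$$

In case (B), the drift on $[s,u]$ gives $\lambda(u)\ge\omega-\gamma\theta$, and Lemma 5 gives $\lambda(u)\ge\theta/4-(\Delta-1)\omega$. Adding $\Delta-1$ times the first inequality to the second yields $\Delta\lambda(u)\ge\theta/8$. Thus $\lambda(u)\ge\gamma\theta$. The core is nonempty on $[u,e)$, so $\lambda(t)\ge\gamma\theta/2$.

In both cases, let $t_1=t-\gamma\theta/(8M)$. The work entering in $(t_1,t]$ is at most
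$$W(t)+2M(t-t_1)=W(t)+\gamma\theta/4<W(t)+\lambda(t).$$
Hence the reference has an unfinished job that arrived in $(z,t_1]$. This proves the claim.

By (A) and Lemma 7, all waiting after the times $e+2\tau$ costs at most $5M\sum_\theta|\mathcal G_\theta|$. By Lemma 6, the first $2\tau$ time units of all paid jobs cost $O(\mu(\mathbb R)/\epsilon)$.

**Step 3: the first $2\tau$ time units of unpaid jobs.** Case (B) covers only the beginning of this period. We compare the rest with that beginning by changing the clock.

Let $\kappa(t)=\epsilon t+\iota(0,t)$ for $t\ge0$. Define $w(\kappa(t))=1/\kappa'(t)$ when the queue is nonempty at $t$, and $w=0$ elsewhere. The integral of $w$ over a clock interval is the real time in it at which the queue is nonempty. A nonempty system works at rate at least 1, so $\int w\le V_i$. Since $w\le1/\epsilon$, we get $\|w\|_2^2\le V_i/\epsilon$.

For scale $\theta$, put $l=\gamma\theta/(4M)$ and $A_\theta(y)=\int_y^{y+l}w$. Plancherel's theorem gives
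$$\sum_\theta l^{-2}\int\big(A_\theta(y+l)-A_\theta(y)\big)^2dy=O(\|w\|_2^2).\tag{6}$$
Indeed, at frequency $f$ the squared multiplier is
$$\frac{16\sin^4(fl/2)}{(fl)^2}\le\min\{(fl)^2,\,16(fl)^{-2}\},$$
whose sum over dyadic scales is bounded.

For each $\theta$, cut the clock axis into cells of length $l$, and let $w_{\theta,k}$ be the integral of $w$ over cell $k$. Averaging over the offset of each grid shows that the offsets can be chosen so that
$$\sum_\theta\frac1\theta\sum_k(w_{\theta,k+1}-w_{\theta,k})^2=O(V_i/\epsilon).\tag{7}$$

The *anchor* of an unpaid job is the first cell of its scale that starts at or after $\kappa(e)$. Every time $t$ in that cell has $\kappa(t)-\kappa(e)\le2l$, so it satisfies (B). The values $w_{\theta,k}$ of distinct anchors therefore sum to at most $|\mathcal G_\theta|$.

By Lemma 7, the interval $[e,\min(d,e+2\tau)]$ has clock length at most $45\theta$. It thus lies within $A=O(1)$ cells of the anchor. The union of these intervals over all jobs with anchor $k$ has real length at most
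$$\sum_{|k'-k|\le A}w_{\theta,k'}=O\Big(w_{\theta,k}+K\theta+\frac1{K\theta}\sum_{|k'-k|\le A}(w_{\theta,k'+1}-w_{\theta,k'})^2\Big).$$
Here we telescoped from cell $k$ and used $|x|\le K\theta+x^2/(K\theta)$.

Sum over anchors and scales, and multiply by $5M$. The first terms give $O(\sum_\theta|\mathcal G_\theta|)$. The second terms give $O(KV_i)$, because the debts total at most $V_i$. By (7), the third terms give $O(V_i/(K\epsilon))$. The lemma follows from $V_i\le2MU_i$. ∎

#### 5.2.4 The total cost

The innermost system is handled in Appendix C.

**Lemma 9.** Jobs spend total time at most $2\,\mathrm{OPT}+16V_{K+1}/\epsilon$ in system $K+1$.

Every unfinished job is in a store, in a queue, or in system $K+1$. Add the cost $B\cdot\mathrm{OPT}$ of the stores, Lemma 8 for all $K$ levels, and Lemma 9. By (2), (3) and $B=O(K\log K)$, the total flowtime is
$$O\Big(K\log(2/\epsilon)+\frac1{K\epsilon}\Big)\mathrm{OPT}=O\Big(\sqrt{\epsilon^{-1}\log(2/\epsilon)}\Big)\mathrm{OPT}.\qquad∎$$

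## 6 Lower Bounds

**Theorem 3.** Let $\Delta=1$ and let $\epsilon$ be below a suitable absolute constant. The following hold for randomized $(1+\epsilon)$-speed online algorithms against an oblivious adversary.

(a) For every $M\ge2$, the competitive ratio is $\Omega(\epsilon^{-1/2})$, even with multitasking and free reallocation.

(b) For $M=2$, a non-multitasking algorithm obeying Assumption 1 has ratio $\Omega(1/\epsilon)$, even against a reference with the same restrictions.

The hidden constants are absolute.

### 6.1 Nested blocks

By Yao's principle, it suffices to consider a deterministic algorithm on a random input. We will choose a constant $\delta>0$, put $T=\lfloor\delta/\epsilon\rfloor$, and choose $L$ with $2\le L\le T$.

A level-0 block releases $M$ equal jobs and lasts as long as their size. A level-$k$ block has a scale $P$, a deterministic length at most $(T+2)P$, and its *own* jobs, each of size at most $P$. It contains an interval of length $TP$, its *stream*, which is tiled by independent level-$(k-1)$ blocks. We take these so small that all stream jobs have size at most $P/L^2$. The input is one level-$L$ block, of length $H$.

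The reference will finish every block within its span and never idle. Hence an initial part of a stream of length $v$ releases at least $Mv$ work.

Say that a block *earns weight* $\nu\le L$ if, when its stream begins, the algorithm has at least $2\delta MP$ unfinished work in own jobs of size at most $P/\nu$. Since $\epsilon T\le\delta$, these jobs and the stream jobs retain at least $\delta MP$ work throughout the stream. So at each such time the algorithm holds at least $\delta M\nu/2$ own jobs, or at least $\delta ML^2/2$ stream jobs.

The weights of the blocks whose streams contain a given time sum to at most $L^2$. The number of unfinished jobs is therefore at least $\delta M/2$ times that sum. The streams of each level cover a fraction at least $(T/(T+2))^L\ge e^{-2}$ of the horizon. If every block earns expected weight at least $1/2$, the expected online cost is thus
$$\Omega(MLH).\tag{8}$$

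### 6.2 Proof of Theorem 3(a)

Take $\delta=1/48$, $L=\lfloor\sqrt T\rfloor$, $b=\lfloor M/2\rfloor$ and $t_0=(M-b)P/M$. A block starts by releasing $b$ long jobs of size $P$ and $LM$ short jobs of size $t_0/L$. It then has one of two types.

- *Type A, with probability $1-1/L$.* The stream starts at time $P$. By then the reference has finished the long jobs on $b$ machines and the short jobs on the others. After the stream, $M$ jobs of size $t_0$ are released and served.
- *Type B, with probability $1/L$.* The stream starts at time $t_0$, when the reference has just finished the short jobs. After the stream, $M-b$ further jobs of size $P$ are released and served together with the long jobs.

Both types have length $(T+1)P+t_0$. The expected reference flowtime of the own jobs is $O(MP(L+T/L))$. The scales of all blocks of one level sum to at most $H/T$. So the total expected reference cost is
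$$MH+O\big(MH(L^2/T+1)\big)=O(MH).$$

Let $v$ be the online work on the long jobs before $t_0$. It is independent of the type. Note that $bt_0/2\ge MP/12$.

If $v\ge bt_0/2$, the short jobs retain at least $v-\epsilon Mt_0\ge MP/24$ work at time $t_0$. Type B then earns weight $L$.

Otherwise the long jobs retain at least $bP-v-(1+\epsilon)b(P-t_0)\ge MP/24$ work at time $P$. Type A then earns weight 1.

In both cases the expected weight is at least $1/2$. By (8), the ratio is $\Omega(L)=\Omega(\epsilon^{-1/2})$. ∎

### 6.3 Proof of Theorem 3(b)

Take $L=T$, and measure time in a block so that $P=9$. The block starts with jobs of sizes $4,4,8$, and its stream starts at time 9. The two types are equally likely.

- *Type A.* Two unit jobs arrive at time 8. The reference runs $8,1$ on one machine and $4,4,1$ on the other.
- *Type B.* A job of size 2 arrives at time 1. The reference runs both jobs of size 4 until then. It next runs $8$ on one machine and the remaining $3,3,2$ on the other.

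The reference obeys Assumption 1 without multitasking, and its total cost is $O(H+LH/T)=O(H)$.

We show that for a small absolute $\delta$, at least one type earns weight 1, whatever the history. Suppose that neither does. Cut $[0,9]$ at arrivals and departures, and call a piece *full* if two distinct own jobs run in it. In each type, all but $O(\delta)$ of the 18 units of own work is done by time 9. Since $\epsilon\le\delta$, the pieces that are not full have total length $O(\delta)$. A full piece ends only at an own arrival, at an own completion, or at time 9.

The first full piece starts at time $O(\delta)$, with the same pair of jobs in both types. If that pair is $4,4$, then in type A both jobs are within $O(\delta)$ of completion by time $4+O(\delta)$. Almost none of the time from then until 8 is full, a contradiction.

So the pair is $4,8$. In type B, the remaining sizes at time 1 are then within $O(\delta)$ of $3,4,7,2$. Form a multigraph on these four jobs, with one edge for each later full piece. It has no cycle, since the earliest edge of a cycle would complete a job that appears in a later edge. It is therefore bipartite, and its two sides receive equal work in full pieces. Some subset of $\{2,3,4,7\}$ must then sum to $8\pm O(\delta)$. No subset sums to 8, so this is impossible for small $\delta$.

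By (8), the ratio is $\Omega(L)=\Omega(1/\epsilon)$. ∎

## 7 Conclusions and Future Directions

On any fixed number $M\ge2$ of identical machines with free reallocation, the best ratio at speed $1+\epsilon$ is $\epsilon^{-1/2}$, up to a factor $O(\sqrt{\log(2/\epsilon)})$. For fixed $\Delta$, the upper bound also holds against schedules that use redundancy. In the non-multitasking model of [1], the order $1/\epsilon$ cannot be improved in general, but the peak rate enters only additively.

It remains open whether the logarithmic factor is necessary, whether the bound can be made uniform in $M$, and whether multitasking under Assumption 1 already suffices to beat $1/\epsilon$.

## Appendix A: Proof of Lemma 3

**(b)** Every stored job with debt was present the last time that debt was created, when the store had fewer than $M$ jobs. If the entering job joins the head, every tail job is no larger than it. If it joins the tail, it is inactive, so A2 does not apply and the job is itself a candidate in A3.

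**(a) and (c)** We use downward induction on $i$. The first statement of (a) holds for system $K+1$. Assume that it holds for system $i+1$.

We maintain that each job of system $i+1$ is no larger than at least
$$B'=B-3M-G(K+1)=G(K+1)+K(M+2)$$
tail jobs. At most $G(K+1)$ jobs are batched, so this implies (c).

After A3, at least $B'$ candidates remain, all at least as large as the job sent down. They also serve for every smaller job of system $i+1$. A larger job of system $i+1$ loses none of its own $B'$ tail jobs. Between arrivals, the store is served only when system $i+1$ has fewer than $M$ jobs. All of those then run at the maximum rate $\sigma_{i+1}$, so the comparisons persist. This proves (c).

A light store therefore has an empty system below it, and a heavy store has more than $M$ tail jobs. Rules S2 and S3 now give (a) for the core. The statement for system $i$ follows at once if its queue is empty or it has at most $M$ jobs.

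Otherwise let the core have $n$ jobs. The queue has at least $(M-n)^++1$ jobs and is offered at most $(M-n)^+\sigma_i+M\eta$. It uses all of this, since $M\eta\le1$.

**(d)** The threshold $\xi$ does not decrease at arrivals or while the store is heavy. In a light store, it decreases only if the job of rank $2M$ belongs to a tie group with $k<M$ jobs above it. Each job of that group receives at most $(M-k)/(2M-k)\le1/2$ of a machine, while each larger job receives a full machine. Thus $x-2\xi$ cannot increase for a job of size $x>\xi$, and inactive jobs stay inactive.

Among active jobs, sizes change continuously and tied jobs are treated equally. Their order is therefore preserved.

**(e)** The store is heavy throughout the life of a batch, so $\xi$ does not decrease during it. Let $\xi_0$ be the threshold at any moment of that period. Each later active entrant has size at least $2\xi_0$ for as long as it stays in the head. After $2M$ such entries, either one of them has left the head or they fill it. In both cases $\xi\ge2\xi_0$.

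A batch is dissolved in A2 after $G$ further active entries, by which time $\xi$ has grown by a factor of at least $K^2$. Its jobs were tail jobs when it was formed, and the entering job has size $p>2\xi$. Its total size is thus at most $(K+1)p/(2K^2)\le p/K$. ∎

## Appendix B: Proof of Lemma 7

Suppose that a queued job is served at less than the full rate $\sigma_i$. By Lemma 3(a), system $i$ has more than $M$ jobs, so $\sigma_i-\sigma_{i+1}=\eta$. All capacity offered to the queue goes to that job and those ahead of it. This capacity exceeds the rate of debt creation by $M\eta$ if the core is nonempty, and by at least $M$ if it is empty.

For any $\theta>0$, let $D_\theta$ be the work of queued jobs with remaining work at most $\theta$, plus $\sum\min(\text{debt},\theta)$ over the store. If at most $M$ queued jobs contribute, then $D_\theta\le2M\theta$. This includes the moment at which a served job shrinks to $\theta$. If more than $M$ contribute, $D_\theta$ decreases, by the preceding paragraph. A move from the store to the queue does not increase it. Hence $D_\theta\le2M\theta$ at all times.

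It follows that at most $4M$ queued jobs have remaining work in $(\theta/2,\theta]$. Now consider the jobs of scale $\theta$ that have already shrunk to $\theta/2$. When the last of them did so it was being served, and the others were ahead of it. There are thus at most $M$ of them, giving $5M$ in total.

For a queued job $J$, let $Z$ be the remaining work of $J$ and the jobs ahead of it, plus $\sum\min(\text{debt},\ell)$ over the store. Then $Z(e)\le D_\ell(e)\le2M\ell$, and $Z$ has no upward jumps.

The job runs at full rate for time at most $\ell$, during which $Z$ grows at rate at most $2M$. At all other times $Z$ decreases at rate at least $M\eta$, and at rate at least $M$ if the core is empty. The total decrease is at most $4M\ell$. Hence $d-e\le\ell+4\ell/\eta\le5\ell/\eta$ and $\iota(e,d)\le5\ell$. ∎

## Appendix C: Proof of Lemma 9

Call a job of system $K+1$ *stale* at time $t$ if its remaining work has stayed in one dyadic range $(\theta/2,\theta]$ throughout $[t_1,t]$, where $t_1=t-4\theta/\epsilon$. A job entering with size $p$ is present and not stale for time at most $16p/\epsilon$. It remains to show that at most $2n^*$ jobs are stale at any time.

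Fix a stale job $j$. Let $t_0\le t_1$ be the supremum of the times up to $t_1$ at which fewer than $M$ jobs had remaining work at most $\theta$. Let $Y$ be the total size of the jobs of size at most $\theta$ that enter in $[t_0,t]$.

Before the entries at $t_0$, jobs with remaining work at most $\theta$ hold at most $M\theta$ work. They receive all the capacity during $(t_0,t_1]$. During $(t_1,t]$, all the capacity goes to jobs ahead of $j$, except while $j$ itself runs. The capacity available at those exceptional times totals at most $M\theta$. So at time $t$, job $j$ and the jobs ahead of it hold work at most
$$2M\theta+Y-(1+\epsilon/2)M(t-t_0)\le Y-M(t-t_0).$$
The right side is at most the remaining work of the induced reference on jobs of size at most $\theta$.

Write $x_j$ and $x_j^*$ for online and reference remaining work. For each $v>0$, apply this bound to the last stale job in SRPT order with $x_j\le v$. Since $\theta<2x_j$,
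$$\sum_{j\text{ stale},\ x_j\le v}x_j\ \le\sum_{x_j^*\le2v}x_j^*.$$
Integrating against $dv/v^2$ shows that the number of stale jobs is at most $2n^*$. ∎
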